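# Optimal Test Error for Regression with Feature-Oblivious Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature-oblivious label differential privacy (DP), the party holding the labels sends one private message to the party holding the features. Existing regression mechanisms for this setting minimize the distance between a label and its noisy version. We minimize the error of the trained model itself, over all private messages, and find its exact leading constant in three regimes. Our main result concerns linear regression with Gaussian noise of unknown level $\sigma\in[\sigma_0,1]$. There, privacy multiplies the excess risk by $(1+o(1))\ln(1/\sigma_0)/C(\varepsilon)$ for an explicit function $C$. A new mechanism, randomized response on periodic bins, attains this factor, whereas randomized response on ordinary bins pays $\Omega(1/\sigma_0)$. When only the label prior is known, we prove that the optimal unbiased randomizer is asymptotically minimax among all mechanisms.

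## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what the output of an algorithm reveals about any one record. In *label DP* (Chaudhuri & Hsu, 2011), only the labels of a training set are protected. Ghazi et al. (2023) singled out a version that is easy to deploy, for example in advertising. A *labels party* sends a single DP message to a *features party*, which then trains a model. They called this setting *feature-oblivious label DP*.

For regression, they proved that *randomized response on bins* (RR-on-Bins) keeps a noisy label as close as possible to the true one. Badanidiyuru et al. (2023) solved the same problem under an unbiasedness constraint. Both objectives are proxies for the test error of the trained model. Both works also optimize only over *local* mechanisms, which randomize each label separately. The setting allows much more, including noisy sums, sketches, and arbitrarily correlated noise.

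Ghazi et al. (2023) close by calling for a theory of this setting and for better feature-aware algorithms. We address the two underlying questions. What is the best test error that a feature-oblivious message can give? How much is lost by not seeing the features?

**Our Contributions.** Let $y=\langle\theta,x\rangle+\sigma\xi$, where $\|\theta\|\le1$ and $x\in\mathbb R^d$ and $\xi\in\mathbb R$ are standard Gaussian. Without privacy, $n$ examples give excess risk about $\sigma^2d/n$. The labels party cannot determine $\sigma$, because it cannot tell how much of the label variance the features explain. Suppose that $\sigma\in[\sigma_0,1]$. We prove that the best $\varepsilon$-DP message multiplies the excess risk, in the worst case over $\sigma$, by

$$(1+o(1))\,\frac{\ln(1/\sigma_0)}{C(\varepsilon)},\qquad\text{where}\quad C(\varepsilon):=\kappa-1-\ln\kappa,\quad \kappa:=\frac{\varepsilon}{1-e^{-\varepsilon}}. \tag{1}$$

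Here $C(\varepsilon)\approx\varepsilon^2/8$ for small $\varepsilon$, and $C(\varepsilon)\approx\varepsilon-\ln\varepsilon-1$ for large $\varepsilon$.

The lower bound comes from a conservation law that holds for all $n$ and $d\ge2$: the statistical efficiency of a message, integrated over $\ln\sigma$, is at most $C(\varepsilon)$. The upper bound comes from a new mechanism that needs no label prior, together with a learner that makes one pass over the data. In place of (1), RR-on-Bins pays $\Omega(1/\sigma_0)$, for every choice of bins and every learner. If the features party may send back a single number, the factor drops to a constant.

We also settle two other regimes. The table gives the optimal errors up to a factor $1+o(1)$.

| What is known about $y$ given $x$ | Optimal error | Attained by |
|---|---|---|
| Linear, Gaussian noise of unknown level (Theorem 9) | $\frac{\sigma^2d}{n}\cdot\frac{\ln(1/\sigma_0)}{C(\varepsilon)}$ | RR on periodic bins |
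| A known link, such as logistic or Poisson (Theorem 10) | $\frac dn\cdot\frac1{J^*}$ | Local randomizers approaching the largest Fisher information $J^*$ |
| Only the label prior (Theorem 11) | $\frac dn\cdot V$ | Unbiased randomizers approaching the smallest variance $V$ |

All three lower bounds rest on a reduction from arbitrary messages to local randomizers. A version of the reduction holds for arbitrary features and parametric models (Theorem 5). The matching constants in the table are proved for Gaussian features, as $d$ and $n/d$ grow.

**Organization.** Section 2 gives definitions. Section 3 presents the reduction, the mechanism, and the optimality theorems. Section 4 compares the mechanism with RR-on-Bins and with a feature-aware protocol. Section 5 discusses related work, and Section 6 lists open problems. Full proofs are in the Appendix.

## 2 Preliminaries

Examples $(x_i,y_i)$, $i\in[n]$, are i.i.d., with labels in $\mathcal Y\subseteq\mathbb R$. The label marginal $P$ is called the *prior*. The *excess risk* of a predictor is its mean squared error minus that of the best linear predictor $\theta$. If $\mathbb E[xx^\top]=I$, the linear predictor $\hat\theta$ has excess risk $\|\hat\theta-\theta\|^2$. Throughout, $\varepsilon>0$ is fixed, $d\ge2$, and all spaces are standard Borel.

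**Definition 1** (DP; Dwork et al., 2006). A randomized map $M$ on $\mathcal Y^n$ is *$\varepsilon$-DP* if changing one input coordinate changes the probability of any event by a factor of at most $e^\varepsilon$. When $n=1$, we call the map a *local randomizer*.

**Definition 2** (Feature-oblivious label DP; Ghazi et al., 2023). The labels party sends $Z=M(y_1,\dots,y_n)$ for an $\varepsilon$-DP mechanism $M$. A *learner* is any function of $(x_1,\dots,x_n,Z)$. Shared randomness is counted as part of $Z$.

For a local randomizer $Q$ and a prior $P$, we write $w$ for the output, $\mu$ for its marginal law, and $q(w|y)$ for the density of $Q(y)$ with respect to $\mu$. For $\mu$-almost every $w$, there is a number $a>0$ such that

$$\mathbb E_{y\sim P}\,q(w|y)=1\qquad\text{and}\qquad a\le q(w|y)\le e^\varepsilon a\quad\text{for $P$-almost every } y. \tag{2}$$

In particular, $e^{-\varepsilon}\le q\le e^\varepsilon$.

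The following class of models includes linear, logistic, and Poisson regression with Gaussian features.

**Assumption 3** (Single-index model). We have $x\sim\mathcal N(0,I_d)$ and $m=\langle u,x\rangle$ for an unknown unit vector $u$. Given $x$, the label has density $p(y|m)$ with respect to a fixed measure. The *link* $p$ is positive and continuously differentiable in $m$. Its score $\lambda(m,y):=\partial_m\ln p(y|m)$ satisfies $\mathbb E\lambda^2<\infty$.

Under Assumption 3, the prior does not depend on $u$, and $\mathbb E[\lambda\mid m]=0$. The average Fisher information about $m$ that survives a local randomizer $Q$ is

$$J_Q(p):=\mathbb E\big[(\mathbb E[\lambda\mid m,w])^2\big].$$

## 3 Optimal Label DP Learning Algorithms

### 3.1 From Arbitrary Messages to Local Randomizers

**Definition 4** (Induced randomizer). Let $M$ be an $\varepsilon$-DP mechanism and $P$ a prior. On input $y$, the randomizer $Q_{M,P}$ draws $i\in[n]$ uniformly, sets $y_i=y$, and draws the other labels $y_{-i}$ independently from $P$. It outputs $w=(i,y_{-i},M(y_1,\dots,y_n))$.

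This local randomizer is $\varepsilon$-DP. It does not depend on the features or on how they relate to the labels. We show that it is nevertheless about as informative as $M$, for all regression problems with prior $P$ at once.

Let $s(x,y)\in\mathbb R^d$ be square-integrable with $\mathbb E[s\mid x]=0$. For example, $s$ can be the score of any regular parametric model of $y$ given $x$. Define

$$I_\infty=\operatorname{Cov}(s),\qquad I_Q=\operatorname{Cov}(\mathbb E[s\mid x,w]),\qquad I_M=\operatorname{Cov}\Big(\mathbb E\Big[\sum_i s(x_i,y_i)\,\Big|\,x_{1:n},Z\Big]\Big).$$

These are the Fisher information matrices of one raw example, of one randomized example, and of everything the features party sees.

**Theorem 5.** *Let $|\mathcal Y|=k$ and $Q=Q_{M,P}$. For every distribution of $(x,y)$ with prior $P$, and every $s$ as above with $I_\infty$ invertible, there is a matrix $G\succeq0$ such that*

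$$I_M\preceq n(I_Q+G)\qquad\text{and}\qquad\operatorname{tr}(I_\infty^{-1}G)\le e^\varepsilon(k-1).$$

So a non-local mechanism gains the information of at most $e^\varepsilon(k-1)$ parameters, however large the model is. Some gain is to be expected, since a noisy histogram reveals the $k-1$ parameters of $P$ almost without loss. For single-index models the correction vanishes, even for real-valued labels, and we obtain a finite-sample bound.

**Theorem 6.** *Under Assumption 3, let $u$ be uniform on the unit sphere and let $Q=Q_{M,P}$. Every learner satisfies*

$$\mathbb E\|\hat u-u\|^2\ \ge\ \frac{d-1}{n\,J_Q(p)+d-1}.$$

*Proof Sketch.* From the score of example $i$ we subtract a term that has mean zero given everything except $x_i$, and also given everything except $y_i$. These terms are mutually orthogonal and invisible to the features party. Removing them leaves a sum of one-example quantities. Theorem 6 then follows by integration by parts on the sphere. See Appendix A. ∎

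### 3.2 Randomized Response on Periodic Bins: An Optimal Mechanism

Let $y=\langle\theta,x\rangle+\sigma\xi$, with independent $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$. For $0<\sigma<1$, draw $\theta$ uniformly from the sphere of radius $\sqrt{1-\sigma^2}$. The labels are then i.i.d. $\mathcal N(0,1)$ for every $\sigma$.

Given a mechanism $M$, let $R_M(\sigma)$ be the smallest expected excess risk of any learner. The learner may know $\sigma$ and may output a nonlinear predictor. Define the *efficiency*

$$\operatorname{eff}_M(\sigma):=\frac{(d-1)\sigma^2}{n}\left(\frac1{R_M(\sigma)}-\frac1{1-\sigma^2}\right)\ \ge\ 0.$$

An empty message has efficiency $0$. The raw labels have efficiency close to $1$ when $n\gg d$.

**Theorem 7** (Conservation law). *For all $n\ge1$ and $d\ge2$, every $\varepsilon$-DP mechanism $M$ satisfies*

$$\int_0^1\operatorname{eff}_M(\sigma)\,\frac{d\sigma}{\sigma}\ \le\ C(\varepsilon).$$

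*Proof Sketch.* The prior does not depend on $\sigma$, so Theorem 6 applies with the same $Q$ at every noise level. By de Bruijn's identity, the resulting Fisher informations integrate to at most the mutual information between $y$ and $w$. For an $\varepsilon$-DP randomizer, this is at most $C(\varepsilon)$. See Appendix B. ∎

We now give a mechanism that can spend this whole budget and spread it over the noise levels in any slowly varying way. Put $\beta=(\kappa-1)/(e^\varepsilon-1)\in(0,1)$. On the circle $\mathbb R/2\pi\mathbb Z$, with the uniform probability measure, define the density

$$g(v)=\begin{cases}e^\varepsilon/\kappa&\text{if }|v|\le\pi\beta,\\ 1/\kappa&\text{otherwise.}\end{cases}$$

> **Algorithm 1: RR-on-Periodic-Bins.**
> **Input:** A label $y\in\mathbb R$ and a frequency $\omega>0$.
> Draw $\zeta\sim g$ and return $w=\omega y+\zeta \bmod 2\pi$.

Each output $w$ names a periodic bin, namely the set of $y$ for which $\omega y$ is within $\pi\beta$ of $w$ on the circle. Bins that contain the true label are $e^\varepsilon$ times as likely as the others, so the randomizer is $\varepsilon$-DP. At high frequency, the output says little about the size of $y$. It is useful to a party that can already predict $y$ to within one period.

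> **Algorithm 2: Labels party.**
> **Parameters:** $\sigma_0\in(0,1/2]$, $\gamma\in(0,1]$, and a probability density $\varphi$ on $\mathbb R$.
> 1. Set $T=\lceil\log_2(4n/\sigma_0)\rceil$. Split $[n]$ into blocks $B_0,\dots,B_T$ of size $n_0=\lfloor\gamma n/(4T+4)\rfloor$ and a remaining block $B_*$.
> 2. For $i\in B_j$, set $\omega_i=\Omega_j:=2^j/n$. For $i\in B_*$, draw $\ln\omega_i\sim\varphi$ independently.
> 3. For each $i$, run Algorithm 1 on $(y_i,\omega_i)$ and send $(\omega_i,w_i)$.

The learner uses a few fixed quantities. Let $\nu=\mathbb E\cos\zeta>0$. Let $g_t$ be the density of $\zeta+\sqrt t\,\xi \bmod 2\pi$, and let $F(t)=\int(g_t')^2/g_t$. Appendix C shows that $\frac12\int_0^\infty F(t)\,dt=C(\varepsilon)$. Choose $W>1$ so that

$$c:=\frac12\int_{W^{-2}}^{W^2}F(t)\,dt\ \ge\ (1-\gamma/4)\,C(\varepsilon).$$

Set $S(z,v)=-z\,g'_{z^2}(v)/g_{z^2}(v)$ for $z\in[1/W,W]$, and $S(z,v)=0$ for other $z$.

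> **Algorithm 3: Features party.**
> 1. Set $\theta_0=0$. For $j=0,\dots,T$, let $U_i=w_i-\Omega_j\langle\theta_j,x_i\rangle$ for $i\in B_j$, and compute
> $$A_j=\frac1{\nu n_0}\sum_{i\in B_j}\cos U_i,\qquad G_j=\frac1{\nu n_0}\sum_{i\in B_j}x_i\sin U_i,\qquad\theta_{j+1}=\theta_j+\frac{G_j}{\Omega_jA_j}.$$
> Stop at the first $j$ with $A_j\le1/2$. Set $\tilde\theta=\theta_{j+1}$ and $\tilde\sigma=\sqrt{2\ln(1/A_j)}/\Omega_j$. If there is no such $j$, or if $A_j\le0$, return $0$.
> 2. Return the projection $\hat\theta$ onto the unit ball of
> $$\theta'=\tilde\theta+\frac{\tilde\sigma}{c\,|B_*|}\sum_{i\in B_*}\frac{S\big(\omega_i\tilde\sigma,\ w_i-\omega_i\langle\tilde\theta,x_i\rangle\big)}{\varphi(\ln\omega_i)}\;x_i.$$

Algorithm 2 is $\varepsilon$-DP, because the frequencies do not depend on the data and each label is used once. Algorithm 3 takes $O(nd)$ arithmetic operations and $O(n)$ function evaluations. Its guarantee does not need Gaussian features.

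**Theorem 8.** *For all $\varepsilon,b>0$ and $\gamma\in(0,1]$, there is a constant $K$ with the following property. Suppose that $\mathbb E[xx^\top]=I$ and that $\mathbb Ee^{\langle v,x\rangle}\le e^{b^2\|v\|^2/2}$ for all $v$. Let $y=\langle\theta,x\rangle+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$, $\|\theta\|\le1$, and $\sigma\in[\sigma_0,1]$. If $n\ge Kd\ln^4(n/\sigma_0)$, then Algorithms 2 and 3 satisfy*

$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{1+\gamma}{C(\varepsilon)\,\varphi_*(\sigma)}\cdot\frac{\sigma^2d}{n},\qquad\text{where}\quad\varphi_*(\sigma):=\inf_{|t-\ln(1/\sigma)|\le K}\varphi(t).$$

Together, Theorems 7 and 8 give our main result. For $x\sim\mathcal N(0,I_d)$, define

$$\operatorname{Price}(n,d,\sigma_0):=\inf_{M,\ \text{learner}}\ \ \sup_{\|\theta\|\le1,\ \sigma\in[\sigma_0,1]}\ \frac{\mathbb E[\text{excess risk}]}{\sigma^2d/n},$$

where $M$ ranges over all $\varepsilon$-DP mechanisms.

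**Theorem 9.** *If $\sigma_0\to0$, $d\to\infty$, and $n/(d\ln^4(n/\sigma_0))\to\infty$, then*

$$\operatorname{Price}(n,d,\sigma_0)=(1+o(1))\,\frac{\ln(1/\sigma_0)}{C(\varepsilon)}.$$

*Proof.* For the upper bound, take $\varphi$ uniform on $[-K,\ln(1/\sigma_0)+K]$ in Theorem 8. This gives the ratio $(1+\gamma)(\ln(1/\sigma_0)+2K)/C(\varepsilon)$, and $\gamma$ is arbitrary.

For the lower bound, suppose that $M$ and some learner attain the ratio $\Lambda$. Then $R_M(\sigma)\le\Lambda\sigma^2d/n$ on $[\sigma_0,1/2]$, and so

$$\operatorname{eff}_M(\sigma)\ge\frac{1-1/d}{\Lambda}-\frac dn\cdot\frac{\sigma^2}{1-\sigma^2}.$$

Integrating over this interval against $d\sigma/\sigma$ and applying Theorem 7 gives

$$\Lambda\ge\frac{(1-1/d)\ln(1/(2\sigma_0))}{C(\varepsilon)+d/n}.\qquad∎$$

### 3.3 Known Links and Arbitrary Noise

When both parties know the link, Theorem 6 is tight.

**Theorem 10.** *Fix a link $p$ that satisfies Assumption 3, and suppose that $\mathbb E[m\chi(y)]\ne0$ for some bounded function $\chi$. Let $J^*=\sup_QJ_Q(p)$, over all $\varepsilon$-DP local randomizers. As $d\to\infty$ and $n/d\to\infty$,*

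$$\inf_{M,\,\hat u}\ \sup_{\|u\|=1}\ \mathbb E\|\hat u-u\|^2=(1+o(1))\,\frac{d}{nJ^*}.$$

At the other extreme, suppose that only the prior $P$ is known. Assume that $P$ is bounded and not a point mass, and shift it to have mean zero. Let $\mathcal D(P)$ be the set of all joint distributions with $x\sim\mathcal N(0,I_d)$ and $y\sim P$. The best linear predictor is $\theta=\mathbb E[xy]$.

A local randomizer with real output $\hat y$ is *unbiased* if $\mathbb E[\hat y\mid y]=y$ almost surely. Let $V(P,\varepsilon)$ be the infimum of $\mathbb E\hat y^2$ over unbiased $\varepsilon$-DP randomizers. Since $\mathbb E\hat y^2=\mathbb Ey^2+\mathbb E(\hat y-y)^2$, this is the optimization problem of Badanidiyuru et al. (2023).

**Theorem 11.** *As $d\to\infty$ and $n/d\to\infty$,*

$$\inf_{M,\,\hat\theta}\ \sup_{\mathcal D(P)}\ \mathbb E\|\hat\theta-\theta\|^2=(1+o(1))\,V(P,\varepsilon)\,\frac dn.$$

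*Moreover,*

$$V(P,\varepsilon)=\sup_\psi\frac{\operatorname{Cov}(y,\psi(y))^2}{\operatorname{Var}\psi(y)-L_\psi}, \tag{3}$$

*where $\psi$ ranges over bounded functions of positive variance, and $L_\psi$ is the infimum of the mean squared error of an $\varepsilon$-DP estimate of $\psi(y)$.*

For finite $\mathcal Y$, the value $L_\psi$ is attained by RR-on-Bins applied to $\psi(y)$ (Ghazi et al., 2023). Their optimization problem therefore determines the minimax test error through (3), once it is applied to the least favorable transformation of the label.

## 4 Comparison with Other Mechanisms

RR-on-Bins applies a non-decreasing map $\Phi$ with $k$ values. It returns $\Phi(y)$ with probability $(e^\varepsilon-1)/(e^\varepsilon+k-1)$, and otherwise returns one of the $k$ values uniformly at random. When the features are accurate, only the labels close to a bin boundary carry new information.

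**Proposition 12.** *Let $M$ apply RR-on-Bins, with any fixed $\Phi$, to each label. Then $\operatorname{eff}_M(\sigma)\le2(e^\varepsilon-1)\sigma$ for $\sigma\le1/2$. In particular, $R_M(\sigma)=\Omega(\sigma d/n)$ when $n\ge d$.*

At $\sigma=\sigma_0$, periodic bins thus improve the excess risk from order $\sigma d/n$ to order $\sigma^2\ln(1/\sigma)\,d/n$. By Theorem 9, no feature-oblivious mechanism can remove the remaining logarithm uniformly in $\sigma$. A very weak form of feature-awareness does remove it.

**Corollary 13.** *Suppose that the features party may send back one real number, after which the labels party sends a second message. Under the assumptions of Theorem 8, there is a protocol that applies an $\varepsilon$-DP local randomizer once to each label and has excess risk $O(\sigma^2d/n)$. The constant depends only on $\varepsilon$ and $b$.*

## 5 Related Work

Randomizers for label DP have been optimized for classification (Ghazi et al., 2021) and for regression (Ghazi et al., 2023; Badanidiyuru et al., 2023; Liu & Huang, 2026). Kairouz et al. (2016) describe optimal local randomizers for a broad class of utilities. Rates under local or central label DP appear in Wang & Xu (2019), Zhao et al. (2025), and Chua et al. (2026). Lower bounds for the local model do not cover general feature-oblivious messages. Auddy et al. (2026) study rates for vertically partitioned linear regression in which the features are also private.

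Barnes et al. (2020) and Steinberger (2024) study Fisher information under local DP. Han & Amari (1998) survey the related problem of estimation from compressed data with side information. The idea of examining one input given the transcript and all other inputs appears in McGregor et al. (2010). Our proof of Theorem 6 uses a spherical form of the van Trees argument (Gill & Levit, 1995). Theorem 7 uses de Bruijn's identity (Stam, 1959). The function $C(\varepsilon)$ is the bound on relative entropy that Dong et al. (2020) obtain for bounded-range mechanisms.

Sending a value modulo a period is a standard way to exploit side information at a decoder, in the tradition of Wyner & Ziv (1976); see also Boufounos (2012). The noise $g$ is the circle case of the cap distribution of Bhowmick et al. (2018). Joseph et al. (2019) use modular reports at many scales for locally private Gaussian estimation. The closest precedent for Theorem 9 that we know is Cai & Wei (2022). They show that an unknown variance carries a logarithmic cost for non-interactive, communication-limited estimation of a Gaussian mean. Their machines encode separately, and their bounds hold up to constant factors. Theorem 9 allows any joint function of the labels and gives the exact constant.

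## 6 Conclusions and Future Directions

In each of the three regimes studied here, local randomizers are asymptotically optimal among all feature-oblivious mechanisms. Which randomizer is best depends on what is known about the noise. It is the optimal unbiased randomizer when nothing is known, and it is periodic when the noise is Gaussian of unknown level.

Our exact constants concern pure DP and linear or single-index predictors. For general models, we prove only the information inequality of Theorem 5. It would be useful to extend the constants to approximate DP and to nonparametric classes. The optimal constant for non-Gaussian noise of unknown level is also open. Finally, we have not tested periodic bins on real data, where outliers and model misspecification may limit their benefit.

## A Reduction to Local Randomizers

In this section, $w$ is the output of $Q=Q_{M,P}$ on input $y$.

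**Lemma 14.** *Let $s(x,y)$ and $t(x,y,w)$ be real and square-integrable, with $\mathbb Es=0$ and $\mathbb E[t\mid x,w]=\mathbb E[t\mid y,w]=0$. Then*

$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_is(x_i,y_i)\,\Big|\,x_{1:n},Z\Big]\Big)^2\Big]\le n\,\mathbb E(s-t)^2.$$

*Proof.* Put $w_i=(i,y_{-i},Z)$, $s_i=s(x_i,y_i)$, and $t_i=t(x_i,y_i,w_i)$. Conditioned on the index in $w$ being $i$, the triple $(x,y,w)$ has the law of $(x_i,y_i,w_i)$.

Given $y_{-i}$, the features $x_{-i}$ are independent of $(x_i,y_i,Z)$. This is where we use that $M$ does not see the features. Hence

$$\mathbb E[t_i\mid x_{1:n},y_{-i},Z]=\mathbb E[t_i\mid x_i,w_i]=0,\qquad \mathbb E[t_i\mid x_{-i},y_{1:n},Z]=\mathbb E[t_i\mid y_i,w_i]=0.$$

By the first identity, replacing $\sum_is_i$ by $\sum_i(s_i-t_i)$ does not change the conditional expectation in the lemma.

For $j\ne i$, both $s_j$ and $t_j$ are functions of $(x_{-i},y_{1:n},Z)$. By the second identity, $t_i$ is orthogonal to both. Also $\mathbb E[s_is_j]=0$. So the terms $s_i-t_i$ are pairwise orthogonal. By Jensen's inequality, the left side is at most $\sum_i\mathbb E(s_i-t_i)^2=n\,\mathbb E(s-t)^2$. ∎

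*Proof of Theorem 5.* After a linear change of coordinates, assume that $I_\infty=I$. Write $\bar s=\mathbb E[s\mid x,w]$.

Fix $w$, and work in $L^2$ of the conditional law of $(x,y)$ given $w$. Let $E_w$ be the span of the functions $\mathbf 1[y=a]-\Pr[y=a\mid x,w]$, for $a\in\mathcal Y$. These functions sum to zero, so $\dim E_w\le k-1$. The space $E_w$ is orthogonal to all functions of $x$. Every function of $y$ is the sum of a function of $x$ and an element of $E_w$.

Let $r$ be the coordinatewise projection of $s$ onto $E_w$, and put $t=s-\bar s-r$. Then $t$ is orthogonal to all functions of $x$ and to $E_w$, hence also to all functions of $y$. Apply Lemma 14 to $\langle v,s\rangle$ and $\langle v,t\rangle$ for each $v\in\mathbb R^d$. Since $\bar s$ and $r$ are orthogonal, we get $I_M\preceq n(I_Q+G)$ with $G=\mathbb E[rr^\top]$.

It remains to bound the trace. By (2), $\mathbb E[ss^\top\mid w]\preceq e^\varepsilon I$. So every $f\in E_w$ of norm one satisfies

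$$\|\mathbb E[sf\mid w]\|^2=\sup_{\|v\|=1}(\mathbb E[\langle v,s\rangle f\mid w])^2\le e^\varepsilon.$$

Summing over an orthonormal basis of $E_w$ gives $\mathbb E[\|r\|^2\mid w]\le e^\varepsilon(k-1)$. ∎

*Proof of Theorem 6.* Let $\mathcal L(u)=\prod_ip(y_i|\langle u,x_i\rangle)$. The gradient of $\ln\mathcal L$ on the sphere is

$$\Sigma=\sum_i\lambda(m_i,y_i)\,(x_i-m_iu).$$

Let $\bar\Sigma=\mathbb E[\Sigma\mid u,x_{1:n},Z]$.

**Stage I: Bounding the information.** Fix $u$ and a unit vector $v\perp u$. Take

$$s=\langle v,x\rangle\,\lambda,\qquad t=\langle v,x\rangle\,(\lambda-\mathbb E[\lambda\mid m,w]).$$

The part of $x$ orthogonal to $u$ has mean zero and is independent of $(m,y,w)$. Hence $\mathbb E[t\mid x,w]=\mathbb E[t\mid y,w]=0$, and $\mathbb E(s-t)^2=J_Q(p)$. Applying Lemma 14 in $d-1$ orthonormal directions gives

$$\mathbb E\|\bar\Sigma\|^2\le(d-1)\,nJ_Q(p). \tag{4}$$

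**Stage II: Integration by parts.** We may assume that $\hat u=\mathbb E[u\mid x_{1:n},Z]$. Let $R=\mathbb E\|\hat u-u\|^2$. Then $\mathbb E\langle\hat u,u\rangle=\mathbb E\|\hat u\|^2=1-R$.

For a fixed vector $a$, the function $u\mapsto\langle a,u\rangle$ on the sphere has gradient $a-\langle a,u\rangle u$ and Laplacian $-(d-1)\langle a,u\rangle$. Therefore

$$\int\langle a-\langle a,u\rangle u,\ \nabla\mathcal L(u)\rangle\,du=(d-1)\int\langle a,u\rangle\,\mathcal L(u)\,du.$$

Apply this with $a=\hat u$ for each value of $(x_{1:n},y_{1:n},Z)$, and integrate over these values. Fubini's theorem applies because $\|\hat u\|\le1$ and $\mathbb E\|\Sigma\|<\infty$. Writing $h=\hat u-\langle\hat u,u\rangle u$, we obtain

$$(d-1)(1-R)=\mathbb E\langle h,\Sigma\rangle=\mathbb E\langle h,\bar\Sigma\rangle.$$

Also,

$$\mathbb E\|h\|^2=\mathbb E\|\hat u\|^2-\mathbb E\langle\hat u,u\rangle^2\le R(1-R).$$

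By Cauchy–Schwarz and (4), $(d-1)(1-R)\le R\,nJ_Q(p)$. Rearranging proves the theorem. ∎

## B The Conservation Law

*Proof of Theorem 7.* Put $\rho=\sqrt{1-\sigma^2}$ and $\theta=\rho u$, so that $y=\rho m+\sigma\xi$. This is a single-index model with $P=\mathcal N(0,1)$ and $\lambda=\rho\xi/\sigma$. Let $Q=Q_{M,P}$, which does not depend on $\sigma$. Define

$$e_Q(\sigma):=\mathbb E\big[(\mathbb E[\xi\mid m,w])^2\big],\qquad\text{so that}\qquad J_Q=\rho^2e_Q(\sigma)/\sigma^2.$$

A predictor $f$ has excess risk $\mathbb E(f(x)-\langle\theta,x\rangle)^2\ge\|\mathbb E[xf(x)]-\theta\|^2$. So it suffices to consider linear predictors, and Theorem 6 gives $R_M(\sigma)\ge\rho^2(d-1)/(nJ_Q+d-1)$. Equivalently,

$$\operatorname{eff}_M(\sigma)\le e_Q(\sigma). \tag{5}$$

Next, fix an output $w$ that satisfies (2), and write $q=q(w|y)$. The convex function $q\ln(q/a)$ lies below its chord on $[a,e^\varepsilon a]$, which is $\kappa(q-a)$. Hence

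$$\mathbb E_{y\sim P}[q\ln q]\le\ln a+\kappa(1-a)\le\kappa-1-\ln\kappa=C(\varepsilon), \tag{6}$$

since the middle expression is largest at $a=1/\kappa$.

Let $(X_t)$ be a standard Brownian motion. For $t<1$, set $h_w(t,z)=\mathbb E_\xi\,q(w\,|\,z+\sqrt{1-t}\,\xi)$. This function lies in $[e^{-\varepsilon},e^\varepsilon]$, has bounded derivatives away from $t=1$, and satisfies

$$\partial_th_w+\tfrac12\partial_z^2h_w=0,\qquad h_w(0,0)=1.$$

By Itô's formula, Jensen's inequality, and (6), for every $t_1<1$,

$$\frac12\int_0^{t_1}\mathbb E\,\frac{(\partial_zh_w)^2}{h_w}(t,X_t)\,dt=\mathbb E\,(h_w\ln h_w)(t_1,X_{t_1})\le C(\varepsilon). \tag{7}$$

Now let $t=1-\sigma^2$, so that $X_t$ has the law of $\rho m$. Given $\rho m=z$, the output $w$ has density $h_w(t,z)$ with respect to $\mu$. Moreover, $\partial_zh_w/h_w=\mathbb E[\xi\mid m,w]/\sigma$. So the integrand in (7), averaged over $w\sim\mu$, equals $e_Q(\sigma)/\sigma^2$. Substituting $dt=-2\sigma\,d\sigma$ and letting $t_1\to1$ gives

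$$\int_0^1e_Q(\sigma)\,\frac{d\sigma}\sigma\le C(\varepsilon).$$

Together with (5), this proves the theorem. ∎

*Proof of Proposition 12.* Here $w$ consists of the randomized label and of data independent of the example. Revealing whether the randomizer returned $\Phi(y)$ or a uniform value can only increase $e_Q$. Hence

$$e_Q(\sigma)\le\frac{e^\varepsilon-1}{e^\varepsilon+k-1}\,\mathbb E\big[(\mathbb E[\xi\mid m,\Phi(y)])^2\big].$$

Let $\sigma D$ be the distance from $\rho m$ to the nearest of the at most $k-1$ bin boundaries. For $\sigma\le1/2$, the density of $\rho m$ is below $1/2$. So $\Pr[D\le z]\le(k-1)\sigma z$ for all $z\ge0$.

On the event $|\xi|<D$, we have $\Phi(y)=\Phi(\rho m)$. By symmetry, $\xi\,\mathbf 1[|\xi|<D]$ therefore has conditional mean zero given $(m,\Phi(y))$. Since $\xi$ and $D$ are independent,

$$\mathbb E\big[(\mathbb E[\xi\mid m,\Phi(y)])^2\big]\le\mathbb E\big[\xi^2\,\mathbf 1[D\le|\xi|]\big]\le(k-1)\sigma\,\mathbb E|\xi|^3\le2(k-1)\sigma.$$

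The bound on the efficiency follows from (5). The bound on $R_M$ follows from the definition of the efficiency. ∎

## C Analysis of Randomized Response on Periodic Bins

We first verify the identity for $F$. The densities $g_t$ are smooth, even, and at least $1/\kappa$, and they solve $\partial_tg_t=\frac12g_t''$. Integration by parts gives $\frac d{dt}\int g_t\ln g_t=-\frac12F(t)$. The entropy $\int g_t\ln g_t$ tends to $0$ as $t\to\infty$. As $t\to0$, it tends to

$$\int g\ln g=\frac{\varepsilon\beta e^\varepsilon}{\kappa}-\ln\kappa=C(\varepsilon).$$

Hence $\frac12\int_0^\infty F(t)\,dt=C(\varepsilon)$.

*Proof of Theorem 8.* The constants $K_1,K_2$ and those in $O(\cdot)$ depend only on $\varepsilon,b,\gamma$. We choose $K$ last. Put $H=\ln(n/\sigma_0)$, so that $T=O(H)$ and $n_0=\Omega(n/H)$. We may assume that $\varphi_*(\sigma)>0$.

**Stage I: Locating $\theta$ and $\sigma$.** Let $e_j=\Omega_j(\theta-\theta_j)$ and $a_j=\exp(-\Omega_j^2\sigma^2/2)$. In block $B_j$ we have $U_i=\langle e_j,x_i\rangle+\Omega_j\sigma\xi_i+\zeta_i$. Both noises are symmetric. So, conditioned on the earlier blocks,

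$$\mathbb EA_j=a_j\,\mathbb E\cos\langle e_j,x\rangle,\qquad\mathbb EG_j=a_j\,\mathbb E[x\sin\langle e_j,x\rangle].$$

We have $|\cos z-1|\le z^2$ and $|\sin z-z|\le z^2$. Since $x$ is isotropic and sub-Gaussian, the two means are within $O(\|e_j\|^2)$ of $a_j$ and $a_je_j$, respectively.

For a unit vector $v$, the variable $\langle v,x_i\rangle\sin U_i$ has sub-Gaussian norm $O(1)$. Apply the sub-Gaussian Hoeffding inequality, with a union bound over $j$ and over a $1/2$-net of the sphere. Except with probability $(\sigma_0/n)^4$, every executed step satisfies

$$|A_j-a_j|+\|G_j-a_je_j\|\le\eta+K_2\|e_j\|^2,\qquad\eta:=K_1\sqrt{(d+H)/n_0}, \tag{8}$$

where $K_1\ge1$. Note that $\eta\ge1/n$ and $\eta^2=O(dH^2/n)$. Since $n\ge KdH^4$,

$$\eta^2=O(1/K),\qquad\eta^4=O\big(d/(Kn)\big). \tag{9}$$

Take $K$ so large that $200\eta\le1$ and $K_2(200\eta)^2\le\eta$.

Assume (8). We claim that every executed step has $a_j\ge1/20$ and $\|e_j\|\le200\eta$. This holds for $j=0$, since $\Omega_0=1/n$. Suppose that it holds at step $j$. Then the left side of (8) is at most $2\eta\le1/40$. Hence $A_j\ge1/40$, and

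$$\Omega_j\|\theta-\theta_{j+1}\|=\frac{\|A_je_j-G_j\|}{A_j}\le80\eta. \tag{10}$$

If the loop continues, then $\|e_{j+1}\|\le160\eta$ and $a_{j+1}=a_j^4\ge(1/2-1/40)^4\ge1/20$. This proves the claim.

Since $a_T\le e^{-8}<1/20$, the loop stops before step $T$. At the stopping step, $a_j\in[1/20,\,21/40]$, and so $\Omega_j\sigma\ge1$. By (10) and the bound $|A_j-a_j|\le2\eta$,

$$\|\tilde\theta-\theta\|\le80\eta\sigma,\qquad\tilde\sigma/\sigma=\sqrt{\ln A_j/\ln a_j}=1+O(\eta). \tag{11}$$

**Stage II: The final step.** For $l\in\{1,2\}$, define

$$\mu_l(a,\tau)=\int_{1/W}^W\mathbb E\big[S(z,\ z(a+\tau\xi)+\zeta)^l\big]\,\frac{dz}z.$$

For $z\in[1/W,W]$, the function $S$ and its first two derivatives in $v$ are uniformly bounded. So $\mu_1$ and $\mu_2$ have bounded first and second derivatives on $\mathbb R^2$. Since $S$ is odd in $v$, we have $\mu_1(0,\tau)=0$. Integration by parts on the circle gives

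$$\partial_a\mu_1(0,1)=\mu_2(0,1)=\int_{1/W}^Wz^2F(z^2)\,\frac{dz}z=c.$$

Therefore

$$\mu_1(a,\tau)=ca+O(a^2+|a||\tau-1|),\qquad\mu_2(a,\tau)=c+O(|a|+|\tau-1|). \tag{12}$$

Condition on an outcome of Stage I that satisfies (11). Put $a=\langle\theta-\tilde\theta,x\rangle/\tilde\sigma$, $\tau=\sigma/\tilde\sigma$, and $z=\omega\tilde\sigma$. For an example in $B_*$,

$$w-\omega\langle\tilde\theta,x\rangle=z(a+\tau\xi)+\zeta.$$

Only frequencies with $z\in[1/W,W]$ contribute to $\theta'$. For large $K$, these satisfy $|\ln\omega-\ln(1/\sigma)|\le K$, and so $\varphi(\ln\omega)\ge\varphi_*(\sigma)$.

In the mean of $\theta'$, the weight $1/\varphi(\ln\omega)$ cancels the density of $\ln\omega$. Since $\tilde\sigma\,\mathbb E[xa]=\theta-\tilde\theta$,

$$\mathbb E\theta'-\theta=\frac{\tilde\sigma}c\,\mathbb E\big[x\,(\mu_1(a,\tau)-ca)\big].$$

Take the inner product with an arbitrary unit vector, and use (11), (12), and the sub-Gaussian moment bounds. This gives $\|\mathbb E\theta'-\theta\|=O(\eta^2\sigma)$.

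For the variance, Cauchy–Schwarz gives $\mathbb E[\|x\|^2|a|]=O(d\eta)$. Hence

$$\mathbb E\|\theta'-\mathbb E\theta'\|^2\le\frac{\tilde\sigma^2\,\mathbb E[\|x\|^2\mu_2(a,\tau)]}{c^2\,|B_*|\,\varphi_*(\sigma)}\le\frac{1+O(\eta)}{(1-\gamma/4)^2\,C(\varepsilon)\,\varphi_*(\sigma)}\cdot\frac{\sigma^2d}n.$$

Projection onto the unit ball does not increase the error. The failure event of Stage I contributes at most $4(\sigma_0/n)^4$. By (9), this contribution and the squared bias together are $O(\sigma^2d/(Kn))$. Finally, $\varphi_*(\sigma)\le1$ and $(1-\gamma/4)^{-2}<1+\gamma$. The theorem follows when $K$ is large enough. ∎

*Proof of Corollary 13.* Take $\gamma=1$. The labels party first sends the blocks $B_0,\dots,B_T$, and the features party returns $\tilde\sigma$. The labels party then randomizes $B_*$, with $\varphi$ uniform on the interval of radius $K+1$ around $\ln(1/\tilde\sigma)$. Under (11), we have $\varphi_*(\sigma)=1/(2K+2)$. Stage II was analyzed conditionally on Stage I, so the same proof applies. ∎

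## D Known Links

*Proof of Theorem 10.* The lower bound is Theorem 6. For the upper bound, fix a small $\gamma>0$. The constants in $O(\cdot)$ do not depend on $n$, $d$, or $u$.

**Stage I: A rough estimate.** For the first $\lceil\gamma n\rceil$ labels, send $\hat\chi_i=\chi(y_i)+\operatorname{Lap}(2\|\chi\|_\infty/\varepsilon)$. Gaussian integration by parts gives $\mathbb E[\lambda\hat\chi]=\mathbb E[m\chi(y)]\ne0$. So $0<J^*\le\mathbb E\lambda^2$.

The average of the vectors $x_i\hat\chi_i/\mathbb E[m\chi(y)]$ is unbiased for $u$. The fourth moment of its distance to $u$ is $O(d^2/n^2)$. Let $u_0$ be its normalization to unit length, which at most doubles that distance. Then $\Delta:=\|u_0-u\|$ satisfies $\mathbb E\Delta^4=O(d^2/n^2)$.

**Stage II: One correction step.** Apply a randomizer $Q$ with $J_Q\ge(1-\gamma)J^*$ to the remaining $n_1$ labels. Bounded functions that are Lipschitz in $m$, uniformly in $w$, are dense in $L^2$. By approximating $\mathbb E[\lambda\mid m,w]$ and rescaling, we find such a function $f(m,w)$ with

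$$\mathbb E[\lambda f]=1,\qquad\mathbb Ef^2\le(1+\gamma)/J_Q.$$

Output

$$\hat u=u_0+\frac1{n_1}\sum_i\big(x_i-\langle u_0,x_i\rangle u_0\big)\,f(\langle u_0,x_i\rangle,w_i).$$

Condition on $u_0$, and write $u=u_0\cos\alpha+v\sin\alpha$ for a unit vector $v\perp u_0$. Let $a=\langle u_0,x\rangle$ and $a'=\langle v,x\rangle$, so that $m=a\cos\alpha+a'\sin\alpha$. The other $d-2$ coordinates of $x$ are independent of $(a,a',y,w)$. Gaussian integration by parts in $a'$ gives

$$\mathbb E[a'f(a,w)]=\sin\alpha\cdot\mathbb E[\lambda(m,y)f(a,w)]=(1+O(\Delta))\sin\alpha,$$

where the last step uses $\mathbb E(a-m)^2=\Delta^2$.

Since $1-\cos\alpha=\Delta^2/2$ and $|\sin\alpha|\le\Delta$, the conditional bias of $\hat u$ has norm $O(\Delta^2)$. Its conditional variance is at most

$$\frac{(d-2)\,\mathbb Ef(a,w)^2+\|f\|_\infty^2}{n_1}\le\frac d{n_1}\left(\frac{1+\gamma}{J_Q}+O(\Delta)+O(1/d)\right).$$

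Averaging over $u_0$ gives

$$\mathbb E\|\hat u-u\|^2\le\left(\frac{1+\gamma}{(1-\gamma)^2}+o(1)\right)\frac d{nJ^*}.$$

Since $\gamma$ is arbitrary, the theorem follows. ∎

## E Arbitrary Noise

*Proof of Theorem 11.* For a bounded function $\psi$ with mean zero, put

$$N(\psi)=\sup_Q\mathbb E\big[(\mathbb E[\psi\mid w])^2\big]=\operatorname{Var}\psi-L_\psi.$$

Let $V^*=\sup_\psi(\mathbb E[y\psi])^2/N(\psi)$, which is the right side of (3). We show that the minimax risk lies between $(V^*-o(1))\,d/n$ and $(V+o(1))\,d/n$. We then show that $V\le V^*$.

**Stage I: Upper bound.** Apply an unbiased randomizer to each label, and output $\hat\theta=\frac1n\sum_ix_i\hat y_i$. This estimate is unbiased. By (2), $\mathbb E[\hat y^2\mid y]\le e^\varepsilon\,\mathbb E\hat y^2$. Also $\mathbb E\big|\|x\|^2-d\big|\le\sqrt{2d}$. Hence

$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{\mathbb E[\|x\|^2\hat y^2]}n\le\frac{d+e^\varepsilon\sqrt{2d}}n\,\mathbb E\hat y^2.$$

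**Stage II: Lower bound.** Fix a bounded $\psi$ with $\mathbb E\psi=0$ and $\mathbb E[y\psi]=1$, and fix $\gamma\in(0,1)$. Let $h(m)=A\tanh(m/A)$, with $A$ so large that $\mathbb Eh'(m)\ge1-\gamma$. Choose $\tau>0$ with $\tau A\|\psi\|_\infty\le\gamma$. Consider the link

$$p(y|m)=1+\tau h(m)\psi(y),$$

as a density with respect to $P$.

Since $h$ is odd, the label marginal is $P$. The best linear predictor is $\theta=\tau\,\mathbb E[h'(m)]\,u$. For any $Q$, with $\bar\psi(w)=\mathbb E[\psi\mid w]$, we have

$$J_Q(p)=\mathbb E_m\int\frac{\tau^2h'(m)^2\,\bar\psi(w)^2}{1+\tau h(m)\bar\psi(w)}\,d\mu(w)\le\frac{\tau^2N(\psi)}{1-\gamma}.$$

By Theorem 6, the minimax risk is at least

$$\frac{(1-\gamma)^2\tau^2(d-1)}{n\tau^2N(\psi)/(1-\gamma)+d-1}=\frac{(1-\gamma)^3-o(1)}{N(\psi)}\cdot\frac dn.$$

Letting $\gamma\to0$ and optimizing over $\psi$ gives the constant $V^*$.

**Stage III: $V\le V^*$ for finitely supported $P$.** Work in the finite-dimensional space of mean-zero functions in $L^2(P)$. A randomizer $Q$ defines a positive semidefinite contraction

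$$A_Q\psi=\mathbb E\big[\mathbb E[\psi\mid w]\,\big|\,y\big],$$

and $N(\psi)=\sup_Q\langle\psi,A_Q\psi\rangle$. These operators form a convex set, because we may pick a randomizer at random and reveal the choice. Let $\mathcal A$ be the closure of this set, which is compact.

The function $2\langle y,\psi\rangle-\langle\psi,A\psi\rangle$ is continuous, affine in $A$, and concave in $\psi$. By Sion's minimax theorem,

$$\min_{A\in\mathcal A}\ \sup_\psi\ \big[2\langle y,\psi\rangle-\langle\psi,A\psi\rangle\big]=\sup_\psi\ \big[2\langle y,\psi\rangle-N(\psi)\big]=V^*.$$

Let $A$ attain the minimum. The operator $A_{\rm RR}$ of randomized response is positive definite, since its transition matrix is invertible. Fix $\gamma\in(0,1)$, and choose $Q$ with $A_Q$ so close to $A$ that

$$A':=(1-\gamma)A_Q+\gamma A_{\rm RR}\succeq(1-\gamma)A.$$

The operator $A'$ is invertible and belongs to an $\varepsilon$-DP randomizer. Run this randomizer and output $\hat y=\mathbb E[\psi\mid w]$, where $\psi=(A')^{-1}y$. Then $\mathbb E[\hat y\mid y]=y$, and

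$$\mathbb E\hat y^2=\langle y,(A')^{-1}y\rangle=\sup_{\psi'}\big[2\langle y,\psi'\rangle-\langle\psi',A'\psi'\rangle\big]\le\frac{V^*}{1-\gamma}.$$

**Stage IV: $V\le V^*$ for bounded $P$.** Partition the range of $y$ into finitely many intervals of length at most $\Delta$, for a small $\Delta<1$. Let $\bar y$ be the conditional mean of $y$ given its interval. Labels in intervals of probability zero are assigned any one of these values.

For every function $\psi$ of $\bar y$, we have $\mathbb E[y\psi]=\mathbb E[\bar y\psi]$. Also, every $\varepsilon$-DP randomizer of $y$ induces an $\varepsilon$-DP randomizer of $\bar y$ with the same joint law of $(\bar y,w)$, by resampling $y$ given $\bar y$. So the value of $V^*$ for $\bar y$ is at most its value for $y$. By Stage III, $\bar y$ has an unbiased randomizer whose output $\hat y_1$ satisfies $\mathbb E\hat y_1^2\le V^*+\Delta$.

Let $\hat y_2$ be the residual $y-\bar y$, clipped to $[-\Delta,\Delta]$, plus $\operatorname{Lap}(2\Delta/\varepsilon)$ noise. Output $\hat y_1/(1-\Delta)$ with probability $1-\Delta$, and $\hat y_2/\Delta$ otherwise. This randomizer is $\varepsilon$-DP and unbiased. Its second moment is at most

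$$\frac{V^*+\Delta}{1-\Delta}+\Delta\left(1+\frac8{\varepsilon^2}\right).$$

Letting $\Delta\to0$ gives $V\le V^*$. Stages I and II give $V^*\le V$, which completes the proof. ∎
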